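# A Short Proof of the Lower Bound for the Markov Symmetric Random Search

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ have a unique global minimizer $x_*$. We ask how many steps a random search needs to come within distance $\varepsilon$ of $x_*$, when each trial point is drawn from a density that is a non-increasing function of the distance to the current point.

Tikhomirov showed that order $|\ln\varepsilon|$ steps are necessary:

- A.S. Tikhomirov, "On the Convergence Rate of the Markov Symmetric Random Search," Novgorod State University, Velikiy Novgorod (2010), Theorem 1.
- A.S. Tikhomirov, "Lower Bounds on the Convergence Rate of the Markov Symmetric Random Search," Computational Mathematics and Mathematical Physics. **51**, 1524–1538 (2011).

This note proves the 2010 theorem from scratch, for every $d\ge1$. The proof consists of one linear change of variables and one telescoping sum. It also replaces the constant $c_d\le 2^{1-d}$ of that theorem by $d$.

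## Optimization space and objective function

We write $|y|$ for the Euclidean norm on $\mathbb R^d$, $\rho(x,y)=|x-y|$ for the metric, and $B_r(x)$ for the closed ball with center $x$ and radius $r$. The function $f$ is measurable, and $x_*$ is its only global minimizer. Nothing else about $f$ is needed.

## Markov random search

The scheme below comes from

- A. Zhigljavsky and A. Zilinskas, Stochastic Global Optimization. Berlin: Springer-Verlag. 2008.

**Algorithm 1**

*Step 1.* Start from $\xi_0=x$, with $n=1$.

*Step 2.* Draw a trial point $\eta_n$ whose conditional law, given the past, is $P_n(\xi_{n-1},\cdot\,)$.

*Step 3.* With probability $Q_n$ move to $\xi_n=\eta_n$, and otherwise stay at $\xi_n=\xi_{n-1}$. The number $Q_n$ may be any measurable function of these two points and their $f$-values.

*Step 4.* Increase $n$ by one and go to Step 2.

We omit a stopping rule, since stopping cannot make the search reach a set sooner. Simulated annealing is the special case $Q_n=\min\{1,\exp(-\beta_n(f(\eta_n)-f(\xi_{n-1})))\}$ with $\beta_n\ge0$.

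## Markov symmetric random search

Algorithm 1 is a *Markov symmetric random search* if each $P_n(z,\cdot\,)$ has a density

$$p_n(z,y)=g_n(|y-z|),$$

where $g_n$ is non-increasing on $(0,\infty)$.

## Characteristics of random search

With the convention $\min\varnothing=\infty$, put

$$\tau_\varepsilon=\min\{n\ge0:\ \xi_n\in B_\varepsilon(x_*)\},\qquad N(x,f,\varepsilon,\gamma)=\min\{n\ge0:\ \mathsf P(\tau_\varepsilon\le n)\ge\gamma\}.$$

In Tikhomirov's terminology, $\mathsf E\,\tau_\varepsilon$ is the *computational effort* and $N(x,f,\varepsilon,\gamma)$ is the *guaranteeing number of steps*.

## The rate of convergence

**Theorem 1.** *Let $d\ge1$, and let $f\colon\mathbb R^d\to\mathbb R$ be measurable with unique global minimizer $x_*$. For every Markov symmetric random search started at $x$, and all $0<\varepsilon<\rho(x,x_*)$ and $0<\gamma<1$,*

$$\mathsf E\,\tau_\varepsilon\ge d\ln\bigl(\rho(x,x_*)/\varepsilon\bigr),\qquad N(x,f,\varepsilon,\gamma)\ge\gamma\, d\ln\bigl(\rho(x,x_*)/\varepsilon\bigr).$$

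Tikhomirov's theorem is this statement with the factor $d$ replaced by

$$c_d=2^{1-d}\sup_{0<q<1}\frac{(1-q)^d}{|\ln q|}.$$

Since $(1-q)^d\le1-q\le|\ln q|$, we have $c_d\le2^{1-d}\le d$. Hence Theorem 1 contains his result.

**Lemma 1.** *Let $z\in\mathbb R^d$, and let $\eta$ have density $g(|y-z|)$ with $g$ non-increasing. Then*

$$\mathsf P\bigl(|\eta|\le u|z|\bigr)\le u^d\qquad(0<u<1).$$

*Proof.* If $|y|\le u|z|$, then expanding the squares gives

$$|y-z|^2-|y/u-uz|^2=(1-u^2)\bigl(|z|^2-|y|^2/u^2\bigr)\ge0 .$$

By the monotonicity of $g$ and the substitution $w=y/u-uz$,

$$\int_{|y|\le u|z|}g(|y-z|)\,\mathrm dy\le\int_{\mathbb R^d}g(|y/u-uz|)\,\mathrm dy=u^d\int_{\mathbb R^d}g(|w|)\,\mathrm dw=u^d.\qquad\square$$

*Proof of Theorem 1.* Place the origin at $x_*$, and write $\tau=\tau_\varepsilon$ and $L=d\ln(|x|/\varepsilon)$. The trial points have densities, so almost surely no $\eta_k$ or $\xi_k$ equals $0$. Define

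$$D_k=\max\bigl\{0,\ d\ln(|\xi_{k-1}|/|\eta_k|)\bigr\},$$

and let $\mathcal F_k$ be the σ-field generated by the first $k$ iterations. Lemma 1 with $z=\xi_{k-1}$ and $u=e^{-t/d}$ gives

$$\mathsf P(D_k\ge t\mid\mathcal F_{k-1})\le e^{-t}\quad(t>0),\qquad\text{hence}\qquad \mathsf E(D_k\mid\mathcal F_{k-1})\le1. \tag{1}$$

Whether or not $\eta_k$ is accepted, $d\ln|\xi_{k-1}|-d\ln|\xi_k|\le D_k$. Summing over $k\le\tau$ shows that $L\le D_1+\dots+D_\tau$ whenever $\tau<\infty$. Since $D_k\ge0$ and $\{\tau\ge k\}\in\mathcal F_{k-1}$, it follows from (1) that for every $n$,

$$L\,\mathsf P(\tau\le n)\le\sum_{k=1}^n\mathsf E\bigl(D_k\mathbf 1_{\{\tau\ge k\}}\bigr)\le\sum_{k=1}^n\mathsf P(\tau\ge k)\le\min\{n,\ \mathsf E\,\tau\}. \tag{2}$$

If $\mathsf E\,\tau<\infty$, letting $n\to\infty$ in (2) gives $L\le\mathsf E\,\tau$. If $N=N(x,f,\varepsilon,\gamma)<\infty$, taking $n=N$ gives $\gamma L\le N$. When either quantity is infinite, its bound is trivial. $\square$

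**Remark.** Both bounds remain true with $L+1$ in place of $L$. Let $V(y)=1+d\ln(|y|/\varepsilon)$ for $|y|>\varepsilon$, and $V(y)=0$ otherwise. On $\{\tau\ge k\}$ put $\ell=d\ln(|\xi_{k-1}|/\varepsilon)>0$. Then

$$V(\xi_{k-1})-V(\xi_k)\le D_k':=\min\{D_k,\ell\}+\mathbf 1_{\{D_k\ge\ell\}}.$$

By (1), the conditional mean of $D_k'$ is at most $(1-e^{-\ell})+e^{-\ell}=1$. So (2) holds with $D_k'$ in place of $D_k$ and $V(x)=L+1$ in place of $L$.

## Earlier proofs and sources of the ideas

Tikhomirov's 2010 text states the theorem without proof. I have seen only the abstract of his 2011 article, so I cannot compare the two proofs line by line. I also recall bounds of the form $\ln(\rho(x,x_*)/\varepsilon)+1$ from his later work, but have not verified the reference. The Remark covers bounds of that form.

Adding up the expected decrease of the logarithm of the distance is a known method. The summation in (2) is the usual proof of Wald's inequality, also called additive drift. The closest arguments I know concern evolution strategies:

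- J. Jägersküpper, "Algorithmic Analysis of a Basic Evolutionary Algorithm for Continuous Optimization," Theoretical Computer Science. **379**, 329–347 (2007).
- J. Jägersküpper, "Lower Bounds for Hit-and-Run Optimization" and "General Lower Bounds for Randomized Direct Search with Isotropic Sampling," Technical Reports CI-229/07 and CI-233/07, University of Dortmund (2007).
- Y. Akimoto, A. Auger, and T. Glasmachers, "Drift Theory in Continuous Search Spaces: Expected Hitting Time of the (1+1)-ES with 1/5 Success Rule," GECCO 2018, arXiv:1802.03209.

Following Jägersküpper, the last paper compares a trial point with the best point in the sampled direction. Its Lemma 4 bounds the mean logarithmic progress of that best point by $1/d$, for $d\ge2$. The authors deduce $\mathsf E\,\tau_\varepsilon\ge\frac d4\ln(\rho(x,x_*)/\varepsilon)-\frac12$ for the (1+1) evolution strategy on $f(y)=|y-x_*|^2$. Their lemma, combined with (2), would also give the constant $d$ when $d\ge2$, so I do not claim linear growth in $d$ as new.

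That route needs no monotonicity of the density, but it requires estimating a logarithmic integral over the sphere. It also fails for $d=1$, where the sampled ray contains $x_*$ with probability $1/2$.

The simplification here is Lemma 1, which treats all dimensions at once by rescaling the density. It needs no spherical integral, volume estimate or auxiliary parameter $q$. Its algebraic identity is the classical one behind the circle of Apollonius. I do not know an earlier source for the lemma, although so elementary a fact may well have been noticed.

Lemma 1 says that a trial point is no more likely to fall in a smaller ball about $x_*$ than is a uniform point of $B_{\rho(z,x_*)}(x_*)$. Such uniform points, and the exponential law appearing in (1), are familiar from pure adaptive search:

- Z.B. Zabinsky and R.L. Smith, "Pure Adaptive Search in Global Optimization," Mathematical Programming. **53**, 323–338 (1992).

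## Fast optimization methods

Tikhomirov's 2010 text lists upper bounds for objective functions that are non-degenerate in the sense of Zhigljavsky and Zilinskas. For fixed $d$ and $\gamma$, both characteristics can be made $O(\ln^2\varepsilon)$ by homogeneous Markov searches and $O(|\ln\varepsilon|\ln|\ln\varepsilon|)$ by nonhomogeneous ones. See, respectively:

- A.S. Tikhomirov, "On the Markov Homogeneous Optimization Method," Computational Mathematics and Mathematical Physics. **46**, 361–375 (2006).
- V.V. Nekrutkin and A.S. Tikhomirov, "Speed of Convergence as a Function of Given Accuracy for Random Search Methods," Acta Applicandae Mathematicae. **33**, 89–108 (1993).

These results are not used above. By Theorem 1, no Markov symmetric random search can improve the second rate by more than a factor of order $\ln|\ln\varepsilon|$.
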